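# Kernel Ridge Regression with Linear Structure: A Short Proof of the Sharp Oracle Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding an unpenalized linear term to kernel ridge regression protects linear signals from shrinkage. Bing and Wang (2026) proved that the resulting predictor satisfies a sharp oracle inequality under fixed and random designs. We give a simpler proof with the same constants and no additional assumptions. The squared bias is the loss of one noiseless fit, and the kernel part of the variance is proportional to the total penalty of the noiseless fits to a basis. Both are therefore bounded by evaluating the fitting criterion at a trial point. The proof needs no representer theorem, Woodbury identity, eigenvalue comparison or operator Jensen inequality. It also extends to a ridge-penalized linear term.

## 1 Introduction

Kernel ridge regression (KRR) fits a function by least squares, with a penalty on its norm in a reproducing kernel Hilbert space (RKHS). This penalty shrinks linear trends along with everything else, which suggests fitting a free linear term next to the kernel term.

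Consider independent pairs $(Y_i,X_i)\in\mathbb R\times\mathcal X$, $1\le i\le n$, where $\mathcal X\subseteq\mathbb R^d$ and
$$
Y_i=f^*(X_i)+\epsilon_i,\qquad \mathbb E[\epsilon_i\mid X_i]=0,\qquad \mathbb E[\epsilon_i^2\mid X_i]=\sigma^2. \tag{1}
$$
Let $K$ be a kernel with RKHS $\mathcal H_K$, which need not contain $f^*$. For $\lambda>0$, Bing and Wang (2026) study $\hat f(x)=x^\top\hat\alpha+\hat g(x)$, where $(\hat\alpha,\hat g)\in\mathbb R^d\times\mathcal H_K$ minimizes
$$
\frac1n\sum_{i=1}^n\bigl(Y_i-X_i^\top\alpha-g(X_i)\bigr)^2+\lambda\|g\|_K^2. \tag{2}
$$
Write $\mathcal R(h)=n^{-1}\sum_i\mathbb E[h(X_i)^2]$ for the in-sample risk. Define the oracle error of a deterministic function $h$ by
$$
A_\lambda(h)=\inf_{\alpha\in\mathbb R^d,\ f\in\mathcal H_K}\Bigl\{\mathcal R\bigl(\langle\alpha,\cdot\rangle+f-h\bigr)+\lambda\|f\|_K^2\Bigr\}. \tag{3}
$$
Their main result has the form
$$
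\mathcal R(\hat f-f^*)\le A_\lambda(f^*)+\frac{\sigma^2d}{n}+\text{kernel variance}. \tag{4}
$$
It is their Theorem 2 for fixed design and their Theorem 3 for random design. We prove these as Theorems 1 and 2 below.

Our proof runs the procedure on noiseless data. Let $r_h$ be the residual vector and $g_h$ the fitted kernel term when the responses are $h(X_1),\dots,h(X_n)$. For any countable orthonormal basis $(e_j)$ of $\mathcal H_K$, and with $\mathbb X$ the design matrix, we show that
$$
\mathcal R(\hat f-f^*)=\frac1n\,\mathbb E\|r_{f^*}\|^2+\frac{\sigma^2}{n}\,\mathbb E\Bigl[\operatorname{rank}(\mathbb X)+\sum_j\|g_{e_j}\|_K^2\Bigr]. \tag{5}
$$
The loss $\|r_h\|^2/n$ and the penalty $\lambda\|g_h\|_K^2$ add up to a minimum of the criterion, so each has expectation at most $A_\lambda(h)$. Taking $h=f^*$ bounds the bias. Taking $h=e_j$ bounds the variance, one basis function at a time.

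For comparison, the original fixed-design proof profiles out $\alpha$, applies the representer theorem, proves that a nonsymmetric matrix is invertible, and symmetrizes the fit through Woodbury identities. One projection of the first-order conditions replaces these steps. The original random-design proof then compares the eigenvalues of two Gram matrices, passes to an empirical covariance operator, and applies Jensen's inequality to a function of that random operator. These three steps are unnecessary here, because the inequality that bounds the bias also bounds the variance.

Several ingredients have precedents. The first-order conditions and the residual formula are classical for smoothing splines (Wahba, 1990, Section 1.3). Bounding the bias by the noiseless criterion goes back to Craven and Wahba (1979), and Bing and Wang use the same idea. Our fixed-design proof is a condensed form of these arguments. Takhanov and Assylbekov (2026) treat unpenalized features differently, by reduction to KRR with a residual kernel.

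On the variance side, Tuo and Zou (2024) relate the bias and variance of a linear functional of KRR to a noiseless fit. Simon et al. (2021) sum the learnabilities of a basis of targets, and Dommel (2024) bounds marginal degrees of freedom by trial functions. The short out-of-sample analysis of Mourtada and Rosasco (2022) passes to population eigenvalues by operator concavity. Our contribution is to make that passage through (5).

*Notation.* Let $\mathbb Y=(Y_i)_i$, $\mathcal E=(\epsilon_i)_i$ and $h(\mathbb X)=(h(X_i))_i$. The matrix $\mathbb X$ has rows $X_i^\top$ and may have any rank. Let $P$ be the orthogonal projection onto its column space, and set
$$
Q=I-P,\qquad \mathbb K=\bigl(K(X_i,X_k)/n\bigr)_{i,k},\qquad \mathbb V=Q\mathbb KQ,\qquad \mathbb V_\lambda=\mathbb V+\lambda I.
$$
We write $K_x=K(\cdot,x)$, so that $g(x)=\langle g,K_x\rangle_K$ for $g\in\mathcal H_K$. Functions are measurable, and risks may equal $+\infty$.

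## 2 The Predictor and Its Noiseless Fits

The following condition is in force throughout.

**Assumption 1.** $K$ is a symmetric, positive semi-definite kernel on $\mathcal X$.

Replace the responses in (2) by an arbitrary $y\in\mathbb R^n$, and put $r=y-\mathbb X\alpha-g(\mathbb X)$. The criterion is convex and differentiable, so $(\alpha,g)$ minimizes it exactly when both gradients vanish:
$$
Qr=r,\qquad g=\frac1{n\lambda}\sum_{i=1}^n r_iK_{X_i}. \tag{6}
$$
In that case $g(\mathbb X)=\mathbb KQr/\lambda$. Multiplying $y=\mathbb X\alpha+g(\mathbb X)+r$ by $Q$ gives
$$
Qy=\mathbb Vr/\lambda+r,\qquad\text{that is,}\qquad r=\lambda\mathbb V_\lambda^{-1}Qy. \tag{7}
$$
Reversing the computation shows that a minimizer exists. Indeed, the solution $r$ of (7) lies in the range of $Q$. With $g$ as in (6), it satisfies $Q(y-g(\mathbb X)-r)=0$, so $y-g(\mathbb X)-r=\mathbb X\alpha$ for some $\alpha$.

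Since $\mathbb VP=0$, we have $\lambda\mathbb V_\lambda^{-1}P=P$. The fitted vector is therefore
$$
y-r=Sy,\qquad S=P+\mathbb V\mathbb V_\lambda^{-1}. \tag{8}
$$

For a deterministic function $h$, let $r_h$ and $g_h$ be given by (6) and (7) with $y=h(\mathbb X)$. The minimum of the criterion is at most its value at any fixed pair $(\alpha,f)$. Taking expectations, and then the infimum over such pairs, gives
$$
\frac1n\,\mathbb E\|r_h\|^2+\lambda\,\mathbb E\|g_h\|_K^2\le A_\lambda(h). \tag{9}
$$

## 3 Theoretical Analysis

Section 3.1 uses the first term on the left of (9). Section 3.2 uses both terms.

### 3.1 The oracle inequality under a fixed design

Let $\hat\nu_1,\dots,\hat\nu_n$ be the eigenvalues of $\mathbb V$.

**Theorem 1** (Bing and Wang, Theorem 2). *Suppose that model (1) and Assumption 1 hold and that the design is fixed. Then, for every $\lambda>0$,*
$$
\mathcal R(\hat f-f^*)\le A_\lambda(f^*)+\frac{\sigma^2}{n}\left(d+\sum_{i=1}^n\Bigl(\frac{\hat\nu_i}{\hat\nu_i+\lambda}\Bigr)^2\right). \tag{10}
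$$

*Proof.* See Appendix A.1. ∎

**Remark 1** (Standard KRR). Omitting the linear term amounts to setting $P=0$ and $\mathbb V=\mathbb K$. The same proof then gives Theorem 1 of Bing and Wang.

### 3.2 The oracle inequality under a random design

The next lemma expresses the spectral sum in (10) through penalties. It holds for every realization of the design.

**Lemma 1.** *For any countable orthonormal basis $(e_j)$ of $\mathcal H_K$,*
$$
\operatorname{Tr}\bigl(\mathbb V^2\mathbb V_\lambda^{-2}\bigr)=\sum_j\|g_{e_j}\|_K^2. \tag{11}
$$

*Proof.* See Appendix A.2. ∎

The identity reflects a familiar fact about Tikhonov regularization: its data and model resolution operators have the same nonzero eigenvalues. The form (11) is useful because the basis does not depend on the design, so (9) applies to each summand.

Now let $X_1,\dots,X_n$ be i.i.d. with law $\rho$, and write $\|\cdot\|_\rho$ for the norm of $L_2(\rho)$. We adopt the two further assumptions of Bing and Wang.

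**Assumption 2.** $K$ is continuous on $\mathcal X\times\mathcal X$.

**Assumption 3.** The operator $L_Kf=\int K_xf(x)\,d\rho(x)$ on $L_2(\rho)$ equals $\sum_j\mu_j\langle\phi_j,\cdot\rangle_\rho\,\phi_j$, where $(\phi_j)$ is an orthonormal basis and $\mu_1\ge\mu_2\ge\dots\ge0$.

Bing and Wang work with the Mercer description of $\mathcal H_K$, in which the functions $\sqrt{\mu_j}\phi_j$ with $\mu_j>0$ form an orthonormal basis. We need only the following weaker, standard fact (see Steinwart and Scovel, 2012).

> **(M)** If $\sum_j\mu_j<\infty$, then $\mathcal H_K$ has a countable orthonormal basis $(e_j)$ for which the nonzero values of $\|e_j\|_\rho^2$ are the nonzero $\mu_j$, with multiplicity.

Since $\mathcal X$ need not be compact and $\rho$ need not have full support, Appendix C checks (M) from the stated assumptions. Set $R(\lambda)^2=n^{-1}\sum_j\min\{\lambda,\mu_j\}$.

**Theorem 2** (Bing and Wang, Theorem 3). *Suppose that model (1) and Assumptions 1–3 hold and that the design is i.i.d. with law $\rho$. Then, for every $\lambda>0$,*
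$$
\begin{aligned}
\mathcal R(\hat f-f^*)&\le A_\lambda(f^*)+\frac{\sigma^2}{n}\Bigl(d+\sum_j\frac{\mu_j}{\mu_j+\lambda}\Bigr)\\
&\le A_\lambda(f^*)+\sigma^2\Bigl(\frac dn+\frac{R(\lambda)^2}{\lambda}\Bigr).
\end{aligned}\tag{12}
$$

*Proof.* We use a multiple of $e_j$ as the trial function for the target $e_j$. See Appendix A.3. ∎

## 4 Extension to a Ridge Penalty

This section is not needed for Theorems 1 and 2. Fix $\mu>0$ and add $\mu\|\alpha\|^2$ to the objectives in (2) and (3). Denote the resulting predictor by $\hat f_r$ and the oracle error by $A_{\lambda,\mu}$.

Put $Q_\mu=(I+\mathbb X\mathbb X^\top/(n\mu))^{-1}$. Let $\hat\tau_i$ and $\tilde\nu_i$ be the eigenvalues of $\mathbb X^\top\mathbb X/n$ and $\widetilde{\mathbb V}=Q_\mu\mathbb KQ_\mu$, respectively.

**Theorem 3** (Bing and Wang, Theorems 4 and 5). *In the setting of Theorem 1,*
$$
\mathcal R(\hat f_r-f^*)\le A_{\lambda,\mu}(f^*)+\frac{2\sigma^2}{n}\left(\sum_{i=1}^d\Bigl(\frac{\hat\tau_i}{\hat\tau_i+\mu}\Bigr)^2+\sum_{i=1}^n\Bigl(\frac{\tilde\nu_i}{\tilde\nu_i+\lambda}\Bigr)^2\right). \tag{13}
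$$
*In the setting of Theorem 2, if $\mathbb E\|X_1\|^2<\infty$ and $\mathbb E[X_1X_1^\top]$ has eigenvalues $\tau_1,\dots,\tau_d$, then*
$$
\mathcal R(\hat f_r-f^*)\le A_{\lambda,\mu}(f^*)+\sigma^2\left(\frac1n\sum_{i=1}^d\frac{\tau_i}{\tau_i+\mu}+\frac{R(\lambda)^2}{\lambda}\right). \tag{14}
$$

*Proof.* See Appendix B. ∎

**Remark 2** (Two repairs). The original proof of (13) asserts that the matrices $D$ and $W$ of our Appendix B are equal. This can fail because $Q_\mu$ is not a projection: for $n=d=1$ and $\mathbb X=\mathbb K=\mu=\lambda=1$, they equal $1/6$ and $1/5$. The inequality $D\preceq W$ holds and suffices. The original proof of (14) passes through (13), and so carries a factor $2$ that the statement omits. Lemma 1 gives the stated constant.

## Appendix

## A Proofs for Section 3

### A.1 Proof of Theorem 1

By (8), $\hat f(\mathbb X)-f^*(\mathbb X)=S\mathcal E-r_{f^*}$. The pairs in (1) are independent, so given the design, $\mathcal E$ has mean zero and covariance $\sigma^2I$. Moreover, $S^\top S=P+\mathbb V^2\mathbb V_\lambda^{-2}$ because $P\mathbb V=\mathbb VP=0$. Under either design, it follows that
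$$
\mathcal R(\hat f-f^*)=\frac1n\,\mathbb E\|r_{f^*}\|^2+\frac{\sigma^2}{n}\,\mathbb E\Bigl[\operatorname{rank}(\mathbb X)+\operatorname{Tr}\bigl(\mathbb V^2\mathbb V_\lambda^{-2}\bigr)\Bigr]. \tag{15}
$$
The first term is at most $A_\lambda(f^*)$ by (9), and the rank is at most $d$. For a fixed design, the trace is the sum in (10). ∎

### A.2 Proof of Lemma 1

Parseval's identity gives $K(x,x')=\langle K_x,K_{x'}\rangle_K=\sum_je_j(x)e_j(x')$. Hence the vectors $w_j=Qe_j(\mathbb X)/\sqrt n$ satisfy $\sum_jw_jw_j^\top=\mathbb V$. By (7), the residual $r=r_{e_j}$ equals $\lambda\sqrt n\,\mathbb V_\lambda^{-1}w_j$. By (6),
$$
\|g_{e_j}\|_K^2=\frac{r^\top\mathbb Kr}{n\lambda^2}=\frac{r^\top\mathbb Vr}{n\lambda^2}=\operatorname{Tr}\bigl(\mathbb V\mathbb V_\lambda^{-2}w_jw_j^\top\bigr).
$$
Summing over $j$ proves (11). ∎

### A.3 Proof of Theorem 2

Substituting (11) into (15) gives (5), whose first term is again at most $A_\lambda(f^*)$. We may assume $\sum_j\mu_j<\infty$, since otherwise the spectral sums in (12) are infinite. Take the basis in (M), and write $m_j=\|e_j\|_\rho^2$. Apply (9) to $h=e_j$, and insert the pair $(\alpha,f)=(0,te_j)$ into (3):
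$$
\mathbb E\|g_{e_j}\|_K^2\le\frac{A_\lambda(e_j)}{\lambda}\le\min_{t\in\mathbb R}\Bigl\{\frac{(1-t)^2m_j}{\lambda}+t^2\Bigr\}=\frac{m_j}{m_j+\lambda}. \tag{16}
$$
Summing these nonnegative terms in (5) gives the first inequality of (12). The second follows from $\mu_j/(\mu_j+\lambda)\le\min\{\lambda,\mu_j\}/\lambda$. ∎

## B Proof for Section 4

Give $\mathcal H=\mathbb R^d\oplus\mathcal H_K$ the squared norm $(\mu/\lambda)\|\alpha\|^2+\|g\|_K^2$. The total penalty is then $\lambda\|(\alpha,g)\|_{\mathcal H}^2$. The evaluation $(\alpha,g)\mapsto x^\top\alpha+g(x)$ is the inner product with $((\lambda/\mu)x,K_x)$.

The derivations of (5)–(9), (15) and (16) use only that evaluations are inner products. They therefore apply to $\mathcal H$ with no unpenalized term. Thus $P=0$, the rank term disappears, $A_\lambda$ becomes $A_{\lambda,\mu}$, and $\mathbb V$ becomes $\mathbb K+\lambda\mathbb X\mathbb X^\top/(n\mu)$.

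*Proof of (14).* Again assume $\sum_j\mu_j<\infty$. Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $\mathbb E[X_1X_1^\top]$, and take $(e_j)$ from (M). The pairs $(\sqrt{\lambda/\mu}\,u_i,0)$ and $(0,e_j)$ form an orthonormal basis of $\mathcal H$. As functions, they have squared $L_2(\rho)$ norms $\lambda\tau_i/\mu$ and $m_j$. By (16), they contribute at most $\tau_i/(\tau_i+\mu)$ and $m_j/(m_j+\lambda)$ to the expected sum in (5). Adding these contributions gives (14). ∎

*Proof of (13).* By (9) and the bias–variance computation in Appendix A.1, the risk is at most $A_{\lambda,\mu}(f^*)+\sigma^2\operatorname{Tr}(S^2)/n$. Now (7) gives
$$
S=(I-Q_\mu)+D,\qquad D=Q_\mu-\bigl(Q_\mu^{-1}+\mathbb K/\lambda\bigr)^{-1}.
$$
Put $C=\mathbb K^{1/2}$ and $W=\widetilde{\mathbb V}(\widetilde{\mathbb V}+\lambda I)^{-1}$. The Woodbury identity and $Q_\mu^2\preceq Q_\mu$ yield
$$
0\preceq D=Q_\mu C(\lambda I+CQ_\mu C)^{-1}CQ_\mu\preceq Q_\mu C(\lambda I+CQ_\mu^2C)^{-1}CQ_\mu=W.
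$$
Hence $\operatorname{Tr}(D^2)\le\operatorname{Tr}(DW)\le\operatorname{Tr}(W^2)$, and
$$
\operatorname{Tr}(S^2)\le2\operatorname{Tr}\bigl((I-Q_\mu)^2\bigr)+2\operatorname{Tr}(W^2).
$$
These two traces are the two sums in (13). ∎

## C Verification of (M)

The space $\mathcal H_K$ is separable, because $x\mapsto K_x$ is continuous and $\mathcal X$ is separable. For $k\ge1$, let $M_k$ be multiplication by the indicator of $\{x:K(x,x)\le k\}$. Define the bounded map $\iota_k:\mathcal H_K\to L_2(\rho)$ by $\iota_kg=M_kg$. The reproducing property gives $\iota_k\iota_k^*=M_kL_KM_k$. By Parseval's identity and Assumption 3,
$$
\int_{K(x,x)\le k}K(x,x)\,d\rho(x)=\|\iota_k\|_{\mathrm{HS}}^2=\sum_j\mu_j\|M_k\phi_j\|_\rho^2\le\sum_j\mu_j.
$$
Letting $k\to\infty$ shows that $\int K(x,x)\,d\rho(x)<\infty$. The natural map $\iota:\mathcal H_K\to L_2(\rho)$ is thus Hilbert–Schmidt, and $\iota\iota^*=L_K$.

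Let $(e_j)$ be an orthonormal eigenbasis of the compact operator $\iota^*\iota$. The eigenvalue of $e_j$ is $\|e_j\|_\rho^2$. Since $\iota^*\iota$ and $\iota\iota^*$ have the same nonzero eigenvalues with multiplicity, (M) follows. ∎
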